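\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\ttt}[1]{\texttt{#1}}
\newcommand{\join}{\mathit{Join}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{The Scaling Limits of Constant-Round Parallel Acyclic Joins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu's algorithm, as analyzed by Tao with canonical edge covers, answers an acyclic join of size $m$ on $p \le m^{1-\epsilon}$ machines in $O(1)$ MPC rounds. Its load, the number of words a machine receives in a round, is the optimal $O(m/p^{1/\rho})$, where $\rho$ is the edge cover number. We show that the restriction on $p$ is necessary for Tao's size-sensitive load bound, and we determine when it can be removed from the bound $O(m/p^{1/\rho})$.

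For a fixed acyclic join with $\rho \ge 2$, this load is attainable in $O(1)$ rounds for all $p \le m^\rho$ if and only if the primal graph has no induced subgraph consisting of a four-vertex path and $\rho-2$ isolated vertices. If it has one, an optimal load of $m^\epsilon$ costs $\Theta(1/\epsilon)$ rounds. For a subclass that contains the path of three relations, $r$ rounds of load $L$ even require $m^{\rho+1}/L^{O(r)}$ machines. Our algorithms are deterministic. The lower bounds are unconditional and hold for randomized algorithms that send arbitrary messages and succeed with high probability.
\end{abstract}

\noindent {\bf Keywords:} Acyclic Joins, MPC, Round Complexity, Lower Bounds.

\section{Introduction}

An acyclic join of size $m$ can be answered on $p$ machines in a constant number of rounds with load $O(m/p^{1/\rho})$ \cite{h21,t22}, and no smaller load is possible in the worst case \cite{kbs16}. The formula suggests that additional machines should keep paying off until $p = m^\rho$, when each of them receives $O(1)$ words. The known theorems stop much earlier, at $p \le m^{1-\epsilon}$, where the load still exceeds $m^{1-1/\rho}$. For the running example of \cite{t22}, which has $\rho = 9$, they never bring the load below $m^{8/9}$.

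This paper finds out how far the range of $p$ can be extended. Some acyclic joins keep the optimal load and a constant number of rounds all the way to $p = m^\rho$. The others provably do not, and one forbidden induced subgraph tells the two kinds apart.

\subsection{Problem Definition}

\noindent {\bf Acyclic Joins.} Let $G = (V,E)$ be a hypergraph whose vertices are {\em attributes}. Hyperedges are non-empty, may repeat, and together contain every attribute. A join $Q$ on $G$ has, for each $e \in E$, a set $R(e)$ of tuples over $e$. Its result $\join(Q)$ is the set of tuples $u$ over $V$ whose projection $u[e]$ is in $R(e)$ for all $e$.

Throughout, $G$ is {\em acyclic}: its hyperedges can be arranged as the nodes of a {\em hyperedge tree} in which the nodes containing any given attribute are connected. A hyperedge is {\em maximal} if no hyperedge strictly contains it. $G$ is {\em clean} if its hyperedges are maximal and distinct.

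A set of hyperedges {\em covers} $U \subseteq V$ if their union contains $U$. Let $\rho(U)$ be the smallest size of such a set, and let $\rho = \rho(V)$. An {\em optimal edge cover} is a set of $\rho$ hyperedges covering $V$. The {\em primal graph} of $G$ has vertex set $V$, with two attributes adjacent when they share a hyperedge. Independent sets always refer to this graph.

\head{Computation Model.} We use the massively parallel computation (MPC) model, with no upper limit on the number $p$ of machines. Every relation has $m$ {\em slots}, each empty or holding one tuple, and the slots are spread evenly over the machines in a fixed way. In a round, each machine computes locally and then sends messages, each at least one word long. At the end, each machine outputs some tuples, and the union of the outputs must equal $\join(Q)$. The {\em load} is the largest number of words that a machine receives in one round, or of slots that it holds initially. As in \cite{hy19,t22}, sending is not charged.

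A {\em $(p,L,r)$-algorithm} uses $p$ machines, $r$ rounds, and a shared random string $\omega$. We say that $\omega$ {\em succeeds} on an input if the load is at most $L$ and the output is correct. On every input, this must happen with probability at least $1-\delta$, where $\delta = m^{-a}$ for an arbitrary constant $a > 0$. Nothing is assumed about what the messages encode.

\head{Math Conventions.} $G$ is fixed and $m$ is sufficiently large. Hidden constants may depend on $G$ and $a$, but not on $m$, $p$, $L$, or $r$. A word has $\Theta(\log m)$ bits, and a value takes $O(1)$ words. We take $L \ge 2$ and $r \ge 1$ to be integers and write $[n] = \{1,\ldots,n\}$. For $p \le m^\rho$, the {\em ideal load} is
\[
\lambda = m/p^{1/\rho}.
\]

\subsection{Previous Results}

\noindent {\bf Load Bounds.} Koutris, Beame, and Suciu \cite{kbs16} proved the lower bound $\Omega(\lambda)$ for constant-round algorithms, and Hu \cite{h21} matched it on acyclic joins. Tao \cite{t22} introduced the {\em canonical edge cover}, an optimal edge cover chosen bottom up in a rooted hyperedge tree; see also \cite{ht24}. It gives rise to $\rho$ clusters of hyperedges. Tao's main theorem bounds the load, for $p \le m^{1-\epsilon}$, by a constant times the {\em induced load}
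\begin{equation} \label{eqn:induced}
\max_{k \in [\rho]} \, (P_k/p)^{1/k},
\end{equation}
where $P_k$ is the largest product of the sizes of $k$ relations taken from distinct clusters.

Some cyclic joins force a load above $\lambda$ on tuple-based algorithms \cite{h21,ht24}. A recent algorithm of Frisk, Fan, and Koutris \cite{ffk26} handles all joins and has load $\tilde O(\lambda)$ on acyclic ones, again for $m$ much larger than $p$.

\head{Round Bounds.} Beame, Koutris, and Suciu \cite{bks17} gave lower bounds for tuple-based algorithms in which the number of rounds grows with the size of the query. For functions such as OR, lower bounds that grow with the input size are known on exclusive-write PRAMs \cite{cdr86}, in the BSP model \cite{g99,mr98}, and in MPC \cite{rvw18,cmt20}. Hu and Yi \cite{hy19} point to OR as the reason for assuming $p \le m^{1-\epsilon}$.

The bounds for OR do not settle the matter for joins, whose result need not be gathered anywhere. With $m^{|E|}$ machines, every join takes one round and constant load. A lower bound for a join must therefore weigh rounds against machines. We know of no earlier bound that forces a fixed join, with its output left distributed, to take an unbounded number of rounds at the ideal load.

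\head{Many Machines.} The MapReduce analysis of Afrati et al.\ \cite{assu13} fixes the size of a reducer and allows the reducers to outnumber the tuples. On a CRCW PRAM, Keppeler, Schwentick, and Spinrath \cite{kss23} evaluate joins in constant time with almost worst-case optimal work, under mild assumptions on the values. Theorem~\ref{thm:hub} below rules out an MPC counterpart with subpolynomial load.

\subsection{Our Contributions}

Two structures govern the behavior of an acyclic join.
\begin{itemize}
\item For $\rho \ge 2$, a {\em knot} is a set of $\rho+2$ attributes that induces, in the primal graph, a path on four vertices together with $\rho-2$ isolated vertices.
\item A {\em hub} is a hyperedge other than $V$ that is not covered by a proper subset of any optimal edge cover.
\end{itemize}

\begin{theorem} \label{thm:knot}
Let $G$ be acyclic with $\rho \ge 2$, and let $p \le m^\rho$.
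\begin{enumerate}
\item[(a)] If $G$ has no knot, a deterministic algorithm achieves load $O(\lambda)$ in $O(1)$ rounds.
\item[(b)] If $G$ has a knot, every $(p,L,r)$-algorithm satisfies
\[
r = \Omega\left(\frac{\log m}{\log L}\right)
\qquad\text{or}\qquad
L = \Omega\left(\frac{\lambda^{\rho/(\rho-1)}}{r \log m}\right).
\]
\item[(c)] In either case, a deterministic algorithm achieves load $O(\lambda)$ in $O(\log m/\log (2\lambda))$ rounds.
\end{enumerate}
\end{theorem}

By (c), every such join scales to $p = m^{\rho-\epsilon}$ in $O(1/\epsilon)$ rounds. By (b), this is the limit when there is a knot: for $\lambda \ge (\log m)^{2\rho}$, load $O(\lambda)$ takes $\Theta(\log m/\log\lambda)$ rounds.

One may try to avoid the extra rounds by accepting a load of $\lambda^{O(1)}$, or by using more than $m^\rho$ machines. Hubs decide whether this helps.

\begin{theorem} \label{thm:hub}
Let $G$ be acyclic.
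\begin{enumerate}
\item[(a)] If $G$ has no hub, $\rho \ge 2$, and $p \le m^\rho$, a deterministic algorithm achieves load $O(\lambda^{\rho-1})$ in two rounds.
\item[(b)] If $G$ has a hub, every $(p,L,r)$-algorithm satisfies $p \ge m^{\rho+1}/L^{O(r)}$.
\item[(c)] In either case, for all integers $L \ge 2$ and $k \ge 1$, a deterministic algorithm achieves load $O(L)$ in $O(k)$ rounds on $O(m^\rho + m^{\rho+1}/L^k)$ machines.
\end{enumerate}
\end{theorem}

For $\rho \ge 2$ and $p = m^\rho$, a join without a hub thus takes two rounds of constant load. A join with a hub needs load $m^{\Omega(1/r)}$ in $r$ rounds, and still does on $m^{\rho+0.99}$ machines.

\begin{example} \label{ex:path}
The {\em $k$-path} has hyperedges $X_0X_1, X_1X_2, \ldots, X_{k-1}X_k$, and $\rho = \lceil (k+1)/2 \rceil$. A knot contains three independent sets of size $\rho$. For even $k$ there is only one such set, so the ideal load takes $O(1)$ rounds at every scale. For odd $k \ge 3$, the attributes $X_0, X_1, X_2, X_3$ and $X_5, X_7, \ldots, X_k$ form a knot. The 3-path also has a hub, namely $X_1X_2$, whereas longer paths have none. With constant load and constantly many rounds, the 3-path therefore needs $\Theta(m^3)$ machines, although its result has at most $m^2$ tuples. \qed
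\end{example}

Theorem~\ref{thm:hub} also has a consequence when there are fewer machines than tuples.

\begin{corollary} \label{cor:induced}
Let $p \le m$. There is a class of 3-path joins with induced load $m/p$ on which every $(p,L,r)$-algorithm has $r = \Omega(\log m/\log L)$.
\end{corollary}

Hence the load \eqref{eqn:induced} requires $\Omega(1/\epsilon)$ rounds at $p = m^{1-\epsilon}$, and no algorithm can extend the main theorem of \cite{t22} to $p = m^{1-o(1)}$.

\head{Our Techniques.} Randomized algorithms are the main difficulty. An algorithm that hashes may, for each fixed $\omega$, overload a machine on many inputs, so we cannot assume a bounded fan-in everywhere. We prove instead that every machine is {\em stable}: changing a random $L^{-O(r)}$ fraction of the input is unlikely to change anything the machine sees.

Stability is then used in two ways. With a hub, it limits how many potential result tuples one machine can be the first to verify. With a knot, it prevents machines from grouping tuples by a join value, and without such grouping a machine outputs too little for the words it receives.

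\section{Knots and Hubs in Acyclic Hypergraphs} \label{sec:graph}

We need three graph-theoretic facts, proved in the appendix. The first is the classical min-max relation for chordal graphs \cite{g72}.

\begin{lemma} \label{lmm:minmax}
For every $U \subseteq V$, the largest independent subset of $U$ has size $\rho(U)$.
\end{lemma}

Call an optimal edge cover {\em saturated} if all its hyperedges are maximal. Enlarging the hyperedges of any optimal edge cover produces a saturated one.

\begin{lemma} \label{lmm:hub}
Let $\rho \ge 2$, and let $F$ be a saturated cover. Then $G$ has a hub if and only if some hyperedge is covered by no proper subset of $F$. If $G$ has a hub, it also has a knot.
\end{lemma}

In particular, any canonical edge cover of a clean $G$ reveals whether there is a hub. Next, call an attribute {\em slack} if it lies in no independent set of size $\rho$.

\begin{lemma} \label{lmm:product}
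Let $\rho \ge 2$, let $G$ have no knot, and let $F$ be a saturated cover.
\begin{enumerate}
\item[(i)] The non-slack attributes can be partitioned into non-empty sets $K_1, \ldots, K_\rho$ such that every hyperedge meets at most one $K_i$. The members of $F$ can be numbered $f_1, \ldots, f_\rho$ so that $K_i \subseteq f_i$.
\item[(ii)] For each $f \in F$ and each slack $X \in f$, some saturated cover includes both $f$ and another hyperedge containing $X$.
\end{enumerate}
\end{lemma}

\begin{example}
The running example of \cite{t22} has hyperedges \ttt{ABC}, \ttt{BD}, \ttt{BO}, \ttt{EFG}, \ttt{BCE}, \ttt{CEF}, \ttt{CEJ}, \ttt{HI}, \ttt{LM}, \ttt{EHJ}, \ttt{KL}, \ttt{HK}, \ttt{HN}. An independent set of size $\rho = 9$ consists of \ttt{A}, \ttt{D}, \ttt{I}, \ttt{J}, \ttt{K}, \ttt{M}, \ttt{N}, \ttt{O}, and one of \ttt{F} and \ttt{G}. There are only two such sets, and hence no knot. This join keeps the ideal load in $O(1)$ rounds up to $p = m^9$. \qed
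\end{example}

\section{MPC Algorithms} \label{sec:alg}

A constant factor in the number of machines can be traded for a constant factor in the load, so we ignore such factors.

On $\lceil n/L \rceil$ machines, $n$ records of $O(1)$ words can be sorted, and their prefix sums computed, deterministically with load $O(L)$ in $O(1 + \log n/\log L)$ rounds \cite{g99,gsz11}. Standard reductions (see, e.g., \cite{hy19}) give the same bound for counting and numbering records by key, looking records up by key, making prescribed numbers of copies, and allocating machines to subproblems. Here $n$ bounds the number of records read and written. We call these operations the {\em primitives}.

\begin{lemma} \label{lmm:general}
For every $L \ge 2$, an acyclic join can be answered deterministically on $O(\lceil m/L \rceil^\rho)$ machines with load $O(L)$ in $O(1+\log m/\log L)$ rounds.
\end{lemma}

This is Hu's bound \cite{h21} with the number of rounds made explicit. As the published statements assume $p \le m^{1-\epsilon}$, the appendix gives a short separate proof. Theorem~\ref{thm:knot}(c) follows by taking $L = \max\{2, \lceil\lambda\rceil\}$.

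\subsection{Reporting Only the Matches} \label{sec:alg:match}

A relation has no duplicates. We can therefore search for a tuple in all the parts of a relation at once, knowing that at most one part will report a match.

\head{Proof of Theorem~\ref{thm:hub}(a).} Take a saturated cover $F$. By Lemma~\ref{lmm:hub}, each $e \notin F$ is covered by some $F_e \subsetneq F$. Cut every relation into {\em blocks} of $L = \lceil\lambda\rceil$ slots. For $F$, and for each set $F_e \cup \{e\}$, dedicate a machine to every choice of one block per hyperedge in the set. This takes $O(\lceil m/L\rceil^\rho) = O(p)$ machines, which receive their blocks in round 1.

In round 2, a machine of $F_e \cup \{e\}$ finds the tuples of its $e$-block that are projections of tuples in the join of its $F_e$-blocks. It sends them to every machine of $F$ that has the same $F_e$-blocks. Such a machine receives at most $L^{\rho-1}$ tuples for each $e$, and can output all the result tuples that arise from its blocks. \qed

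\head{Proof of Theorem~\ref{thm:hub}(c).} Given an optimal edge cover $F$, a {\em candidate} is a choice of one slot for each $f \in F$. Give each of the $m^\rho$ candidates a machine, which receives the contents of these slots. If they are tuples that agree on shared attributes, the candidate defines a tuple $u$ over $V$.

Let $g = \min\{L^k, m\}$. Cut the candidates into batches of $g$, and every relation into chunks of $g$ slots. For each batch, each $e \notin F$, and each chunk of $R(e)$, use $g$ machines to look up the projections $u[e]$ of the batch in the chunk. This takes $O(k)$ rounds and $O(m^{\rho+1}/g)$ machines in total. Only matches are reported, so a candidate's machine receives at most one report per $e$. It outputs $u$ if all the reports arrive. \qed

\subsection{Joins without a Knot} \label{sec:alg:noknot}

We now prove Theorem~\ref{thm:knot}(a). Set
\[
L = \max\{2,\lceil\lambda\rceil\}, \qquad \theta = L^{\rho-1}, \qquad g = L \cdot \theta^{|V|}.
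\]
If $m \le g$, Lemma~\ref{lmm:general} already uses $O(1)$ rounds. Otherwise, add empty slots so that $g$ divides $m$, and cut every relation into {\em chunks} of $g$ slots. A tuple is {\em $X$-heavy} if more than $g/\theta$ tuples of its own chunk have its $X$-value, and {\em $X$-light} otherwise. No global frequency is ever computed.

\head{Teams.} The following preparation works for any saturated cover $F'$. Assign a {\em team} of $(g/L)^\rho$ machines to every choice of one chunk per hyperedge of $F'$, and distribute those chunks over the team. This uses $(m/L)^\rho = O(p)$ machines. As $g = L^{O(1)}$, a team can run the primitives on $O(L (g/L)^\rho) = O(g^\rho/\theta)$ records in $O(1)$ rounds.

By Lemma~\ref{lmm:hub}, each $e \notin F'$ is covered by some $F'_e \subsetneq F'$. The team keeps a table for $e$, with one bit for every choice of one slot from each of its $F'_e$-chunks. The bit is 1 if those slots hold tuples that agree and whose combination, projected on $e$, is in $R(e)$. The table has at most $g^{\rho-1} \le g^\rho/\theta$ entries, laid out in a fixed way with at most $L$ per machine.

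The tables are filled as in Section~\ref{sec:alg:match}. Machines dedicated to the blocks of $F'_e \cup \{e\}$ find the entries that equal 1, and notify those entries in all the teams concerned. Each entry is notified at most once, so the load is $O(L)$. Afterwards, a team can test any $O(g^\rho/\theta)$ of its candidates in $O(1)$ rounds, by looking up their tuples and bits.

\medskip

Fix a saturated cover $F = \{f_1,\ldots,f_\rho\}$ as in Lemma~\ref{lmm:product}. A result tuple $u$ is {\em light} if $u[f]$ is $X$-light for some $f \in F$ and slack $X \in f$, and {\em heavy} otherwise.

\head{Light Results.} For each of the $O(1)$ pairs $(f,X)$, take the cover $F'$ of Lemma~\ref{lmm:product}(ii), in which some $f' \ne f$ also contains $X$. Prepare the teams of $F'$. Each team tests the candidates whose $f$-tuple is $X$-light and has the same $X$-value as the $f'$-tuple.

To list these candidates, number the $X$-light tuples of the $f$-chunk separately for each $X$-value. The numbers do not exceed $g/\theta$. A candidate is determined by such a number and its $\rho-1$ other slots. The team goes through all $g^\rho/\theta$ possibilities, and recovers the $f$-tuple of each by a lookup.

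\head{Heavy Results.} Prepare the teams of $F$. In each of its chunks, a team keeps the tuples that are heavy on all their slack attributes. The {\em label} of such a tuple is its projection on those attributes. An attribute has fewer than $\theta$ heavy values in a chunk, so a chunk has at most $\theta^{|V|} = g/L$ labels. The kept tuples of a chunk can thus be cut into at most $2g/L$ {\em pieces}, each having one label and at most $L$ tuples. Send each of the $O((g/L)^\rho)$ combinations of pieces, one piece per chunk, to a machine of the team.

If the labels in a combination disagree, it has no result. Otherwise, they fix all the slack attributes. Distinct members of $F$ share only slack attributes, so every choice of one tuple per piece defines a tuple $u$ over $V$. A hyperedge $e \notin F$ meets at most one $K_i$. Hence, whether $u[e] \in R(e)$ depends only on the tuple chosen from one particular piece. The machine varies that tuple, keeps the first tuple of every other piece, and looks up the resulting at most $L$ bits in the table of $e$. It can then output all the results of its combination. The team makes $O(L(g/L)^\rho)$ lookups altogether, which take $O(1)$ rounds. \qed

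\section{Stability of MPC Algorithms} \label{sec:stable}

Fix a $(p,L,r)$-algorithm. To define its behavior in all runs, we deliver every message even when the load is exceeded, and let an overloaded machine fall silent. The {\em view} of a machine after round $t$ consists of the contents of its slots and the messages it has received so far, with their senders and rounds. Given $\omega$, the view determines the machine's next messages and, after round $r$, its output.

A {\em cube} is a family of inputs indexed by the subsets $x$ of a finite set $\Gamma$ of {\em coordinates}, such that the content of each slot depends on the membership in $x$ of at most one coordinate. Denote by $s_{M,t}(x)$ the view of machine $M$ after round $t$ on input $x$.

A sample of $\mu_\gamma$ is a subset of $\Gamma$ that includes each coordinate independently with probability $1-2^{-\gamma}$. For $\gamma \le 1$, this probability lies in $[\gamma/2,\gamma]$. The union of $k$ independent samples of $\mu_\gamma$ is a sample of $\mu_{k\gamma}$. Given $\omega$, call $x$ {\em $(t,\gamma)$-stable} if
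\[
\Pr_{Z \sim \mu_\gamma}\big[s_{M,t}(x \cup Z) \ne s_{M,t}(x)\big] \le 0.1 \qquad \text{for every machine } M.
\]

\subsection{Every Input Is Likely to Be Stable}

\begin{lemma} \label{lmm:events}
Let $\cH_1,\ldots,\cH_n$ be independent events. Suppose that an event $\cB$ satisfies $\Pr[\cB] \le 0.1$ and $\Pr[\cB \cap \cH_j] \ge 0.9 \Pr[\cH_j]$ for all $j$. Then $\sum_j \Pr[\cH_j] \le 0.4$.
\end{lemma}

\begin{proof}
Let $Y$ count the events $\cH_j$ that occur, and let $\nu = \Ex[Y]$. The covariance of $Y$ with the indicator of $\cB$ is at least $0.8\nu$. Their variances are at most $\nu$ and $1/4$. By Cauchy--Schwarz, $0.8\nu \le \sqrt{\nu}/2$, which gives $\nu \le 0.4$.
\end{proof}

The next lemma adapts the round-by-round sensitivity argument of Cook, Dwork, and Reischuk \cite{cdr86} to a load bound that can fail. Let $N = 1000L$.

\begin{lemma}[Stability Lemma] \label{lmm:stable}
For every cube, every $x$, every $t \le r$, and every $\gamma \le N^{-t-1}$, the probability over $\omega$ that $x$ is not $(t,\gamma)$-stable is at most $\delta_t = 2^{10t}\delta$.
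\end{lemma}

\begin{proof}
For $t = 0$, a view depends on at most $L$ coordinates, and $L\gamma \le 0.1$. Assume the lemma for $t < r$, and fix $x$ and $\gamma \le N^{-t-2}$. Let $Z_1,\ldots,Z_N$ be independent samples of $\mu_\gamma$, with union $Z$. Call a set $z$ {\em firm} if $x \cup z$ is $(t,(N-1)\gamma)$-stable. Consider these conditions on $\omega$:
\begin{enumerate}
\item[(i)] $\omega$ succeeds on $x$, and $x$ is $(t,N\gamma)$-stable;
\item[(ii)] $\Pr[Z_1 \text{ is not firm}] \le 1/20$;
\item[(iii)] $\Pr[\omega \text{ does not succeed on } x \cup Z] \le 1/1000$.
\end{enumerate}
By the inductive assumption and Markov's inequality, one of them fails with probability at most $(\delta+\delta_t) + 20\delta_t + 1000\delta \le \delta_{t+1}$. We fix an $\omega$ satisfying all three and show that $x$ is $(t+1,\gamma)$-stable.

\medskip\noindent\underline{\em Step 1: a given machine is rarely disturbed.} Say that $z$ {\em disturbs} a machine $M'$ if $z$ is firm and $s_{M',t}(x \cup z) \ne s_{M',t}(x)$. Let $\cH_j$ be the event that $Z_j$ disturbs $M'$, and $\cB$ the event $s_{M',t}(x \cup Z) \ne s_{M',t}(x)$. By (i), $\Pr[\cB] \le 0.1$. If $Z_j$ disturbs $M'$, firmness implies that adding the other $N-1$ samples preserves the changed view with probability at least $0.9$. Lemma~\ref{lmm:events} gives
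\begin{equation} \label{eqn:disturb}
\Pr[Z_1 \text{ disturbs } M'] \le 0.4/N.
\end{equation}

\noindent\underline{\em Step 2: new senders are rare.} Fix a machine $M$. Let $S$ be the set of machines that send to $M$ in round $t+1$ on input $x$; by (i), $|S| \le L$. Call $z$ {\em intrusive} if it is firm and, on input $x \cup z$, some machine outside $S$ sends to $M$ in that round. Let $\sigma(z)$ be the first such machine, and note that $z$ disturbs $\sigma(z)$. Put $q = \Pr[Z_1 \text{ is intrusive}]$.

An index $j$ {\em survives} if $Z_j$ is intrusive, $\sigma(Z_j)$ has the same view after round $t$ on $x \cup Z$ as on $x \cup Z_j$, and no other intrusive $Z_{j'}$ has $\sigma(Z_{j'}) = \sigma(Z_j)$. Given an intrusive $Z_j$, firmness and \eqref{eqn:disturb} show that $j$ survives with probability at least $1 - 0.1 - 0.4 = 1/2$.

The surviving indices yield distinct machines that send to $M$ in round $t+1$ on input $x \cup Z$. There are at most $L$ of them if $\omega$ succeeds on that input, and at most $N$ in any case. By (iii), $Nq/2 \le L + N/1000$, so $q \le 0.004$.

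\medskip\noindent\underline{\em Step 3: conclusion.} If $Z_1$ is firm, is not intrusive, and disturbs no machine in $S \cup \{M\}$, then $s_{M,t+1}(x \cup Z_1) = s_{M,t+1}(x)$. The remaining probability is at most $0.05 + 0.004 + 0.4(L+1)/N < 0.1$.
\end{proof}

From now on, set $\gamma = N^{-r-1}$ and $\eta = 2^{10r}\delta$, and let {\em stable} mean $(r,\gamma)$-stable. Note that $1/\gamma = L^{O(r)}$. In proving Theorems~\ref{thm:knot}(b) and~\ref{thm:hub}(b), we may assume that $\eta$ is below any chosen positive constant. Otherwise $r = \Omega(\log m)$, and both statements hold trivially.

\subsection{Essential Sets}

Let $h$ be any function on the subsets of a finite set. A set $W$ is {\em essential} for $h$ if
\[
\sum_{W' \subseteq W} (-1)^{|W \setminus W'|} \, \phi(h(W')) \ne 0
\]
for some real-valued function $\phi$. In the language of the polynomial method \cite{rvw18}, $W$ is a monomial of the multilinear polynomial that represents $\phi \circ h$. We use three properties.
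\begin{itemize}
\item[(E1)] If $h$ determines $h'$, every set essential for $h'$ is essential for $h$.
\item[(E2)] If $W$ is essential for $h = (h_1,\ldots,h_k)$, each element of $W$ lies in a set essential for some $h_i$. Indeed, $\phi \circ h$ is a linear combination of products $\prod_i \phi_i \circ h_i$, and each monomial of a product is a union of monomials of its factors.
\item[(E3)] If $W$ is essential for $h$ and $W_0 \subsetneq W$, then $h(W') \ne h(W' \cap W_0)$ for some $W' \subseteq W$. Otherwise, the terms of the sum cancel in pairs.
\end{itemize}

\begin{lemma} \label{lmm:count}
Fix $\omega$, a cube, a machine $M$, and an integer $b \in [|E|]$. At most $\Delta = |E|!\,(4/\gamma)^{|E|^2}$ sets of size $b$ are essential for $s_{M,r}$ and have all their subsets stable.
\end{lemma}

\begin{proof}
Write $s = s_{M,r}$ and $k = (4/\gamma)^b$. The sunflower lemma \cite{er60} says that any family of more than $b!\,k^b$ sets of size $b$ has $k$ members whose pairwise intersections all equal one set $W_0$. If our lemma fails, we can take such members $W_1,\ldots,W_k$ among the sets it describes.

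By (E3), there are $W'_j \subseteq W_j$ with $s(W'_j) \ne s(W'_j \cap W_0)$. At least $(2/\gamma)^b$ indices $j$ share the same set $x = W'_j \cap W_0$. For these indices and $Z \sim \mu_\gamma$, let $\cH_j$ be the event $W'_j \setminus W_0 \subseteq Z$. The events are independent, and each has probability at least $(\gamma/2)^b$. Their probabilities thus sum to at least 1.

Let $\cB$ be the event $s(x \cup Z) \ne s(x)$. As $x$ is stable, $\Pr[\cB] \le 0.1$. Conditioned on $\cH_j$, the set $x \cup Z$ is distributed as the union of $W'_j$ and a fresh sample of $\mu_\gamma$. As $W'_j$ is stable, $\Pr[\cB \mid \cH_j] \ge 0.9$. This contradicts Lemma~\ref{lmm:events}.
\end{proof}

\section{Lower Bounds} \label{sec:lower}

Give every slot a {\em dummy} tuple, all of whose attributes carry a value reserved for that slot. In the inputs below, a slot holds its dummy unless we say otherwise. Every relation then has exactly $m$ tuples.

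\subsection{Joins with a Hub} \label{sec:lower:hub}

This subsection proves Theorem~\ref{thm:hub}(b). Let $e^\circ$ be a hub.

\head{Planted Inputs.} For $u \in \mathbb{Z}_m^V$ and $e \in E$, the {\em home} of $u[e]$ is the slot of $R(e)$ numbered $\sum_{X \in e} u(X) \bmod m$. For $P \subseteq E$, let $Q(u,P)$ be the input in which $u[e]$ is at its home for every $e \in P$. Let $h^u_{M,t}(P)$ be the view of $M$ after round $t$ on $Q(u,P)$.

For an independent set $I$, the {\em $I$-fiber} of $u$ consists of the $m^{|I|}$ tuples of $\mathbb{Z}_m^V$ that agree with $u$ outside $I$. Define
\[
W(u,P) = \{(e,u[e]) \mid e \in P\}, \qquad
\Gamma(u,P,I) = \bigcup_{v \text{ in the $I$-fiber of } u} W(v,P).
\]
A hyperedge has at most one attribute in $I$, so distinct elements of $\Gamma(u,P,I)$ have distinct homes. Hence $\Gamma(u,P,I)$ is the coordinate set of a cube, in which input $x$ has the tuples of $x$ at their homes.

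Given $\omega$, call $(u,P,I)$ {\em calm} if all the subsets of $W(u,P)$ are stable in this cube. Call $u$ {\em typical} if, for all $P$ and $I$, $\omega$ succeeds on $Q(u,P)$ and $(u,P,I)$ is calm. By Lemma~\ref{lmm:stable}, each $u$ is typical with probability $1 - O(\eta) \ge 1/2$. Fix an $\omega$ for which at least half of the tuples are typical.

\head{The First Verifier.} We claim that every typical $u$ has a machine $M$ and two sets $P_1, P_2 \subseteq E$, both essential for $h^u_{M,r}$, such that
\begin{equation} \label{eqn:two-sets}
e^\circ \in P_1, \qquad \textstyle\bigcup P_1 \ne V, \qquad \bigcup P_2 = V.
\end{equation}
Call $P$ {\em full} if $e^\circ \in P$ and $\bigcup P = V$. Some machine outputs $u$ on $Q(u,E)$, and it does not output $u$ on any other $Q(u,P)$. The full set $E$ is therefore essential for its final view. Let $t$ be the smallest integer for which some $h^u_{M,t}$ has a full essential set $P_2$.

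If $t = 0$, the components of $h^u_{M,t}$ are slot contents, each depending on at most one element of $E$. By (E2), $P_1 = \{e^\circ\}$ is essential for one of them, and $e^\circ \ne V$.

If $t > 0$, the components are the previous view of $M$ and, for each machine, what that machine sends to $M$ in round $t$ (possibly nothing). By (E2), one component has an essential set $P_1$ containing $e^\circ$. That component is determined by some machine's view after round $t-1$. By (E1) and the choice of $t$, $P_1$ is not full.

In both cases, (E1) shows that $P_1$ and $P_2$ are essential for $h^u_{M,r}$. This proves the claim.

\head{Counting.} Fix $M$, and fix $P_1$ and $P_2$ satisfying \eqref{eqn:two-sets}. Let $U = \bigcup P_1$. We have
\[
\rho(U) + \rho(V \setminus U) \ge \rho+1.
\]
Otherwise, smallest covers of $U$ and of the non-empty set $V \setminus U$ would together form an optimal edge cover, a proper subset of which covers $e^\circ$. By Lemma~\ref{lmm:minmax}, there are independent sets $I_1 \subseteq U$ and $I_2 \subseteq V \setminus U$ with $|I_1| + |I_2| \ge \rho+1$.

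Draw $u$ uniformly at random. For $i = 1,2$, let $\cE_i$ be the event that $P_i$ is essential for $h^u_{M,r}$ and $(u,P_i,I_i)$ is calm. The tuples $v$ in one $I_i$-fiber share the same cube, and their sets $W(v,P_i)$ are distinct because $P_i$ covers $I_i$. By Lemma~\ref{lmm:count}, $\cE_i$ holds for at most $\Delta$ tuples in each $I_i$-fiber.

The event $\cE_1$ depends only on $u[U]$, so it is constant on each $I_2$-fiber. Therefore
\[
\Pr[\cE_1 \cap \cE_2] \le \frac{\Delta}{m^{|I_1|}} \cdot \frac{\Delta}{m^{|I_2|}} \le \frac{\Delta^2}{m^{\rho+1}}.
\]
Summing over $M$, $P_1$, and $P_2$ gives $1/2 \le p \cdot 4^{|E|} \Delta^2/m^{\rho+1}$. As $\Delta = L^{O(r)}$, Theorem~\ref{thm:hub}(b) follows. \qed

\medskip

The proof never uses the length of a message. It applies to any algorithm whose machines start with at most $L$ slots and hear from at most $L$ machines per round.

\head{Proof of Corollary~\ref{cor:induced}.} Take the 3-path \ttt{AB}, \ttt{BC}, \ttt{CD}, rooted at \ttt{CD}. The clusters of \cite{t22} are $\{\ttt{AB},\ttt{BC}\}$ and $\{\ttt{CD}\}$. Consider the joins in which \ttt{C} and \ttt{D} take only the value 0, $|R(\ttt{CD})| = 1$, and the other two relations have $m$ tuples each. Both products in \eqref{eqn:induced} equal $m$, so the induced load is $\max\{m/p, \sqrt{m/p}\} = m/p$.

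These joins are the semi-joins with hyperedges \ttt{AB} and \ttt{B}. That hypergraph has $\rho = 1$, and \ttt{B} is a hub. The proof above gives $m \ge p \ge m^2/L^{O(r)}$, that is, $r = \Omega(\log m/\log L)$. \qed

\subsection{Joins with a Knot} \label{sec:lower:knot}

This subsection proves Theorem~\ref{thm:knot}(b). Let the knot consist of the path \ttt{A}, \ttt{B}, \ttt{C}, \ttt{D} and the isolated attributes $Y_3,\ldots,Y_\rho$. The {\em trace} of a hyperedge is its intersection with the knot. A trace is \ttt{AB}, \ttt{BC}, \ttt{CD}, a single attribute, or empty. Each of \ttt{AB}, \ttt{BC}, \ttt{CD}, and $\{Y_j\}$ occurs as a trace.

\head{A Random Input.} Let $n = \lfloor\sqrt m\rfloor$. The range of \ttt{B} and \ttt{C} is $[n]$, that of the other knot attributes is $[m]$, and that of every remaining attribute is $\{0\}$. We disregard output tuples that have a value outside these ranges.

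Independently and uniformly, draw values $b_1,\ldots,b_m, c_1,\ldots,c_m \in [n]$, a subset $S \subseteq [n]^2$, and subsets $S_3,\ldots,S_\rho \subseteq [m]$. The input $Q$ fills each relation according to its trace:
\begin{itemize}
\item For trace \ttt{AB}, slot $i$ holds $(i,b_i)$. For trace \ttt{CD}, slot $k$ holds $(c_k,k)$.
\item For trace \ttt{BC}, each pair $(b,c)$ has its own slot, which holds the pair if $(b,c) \in S$.
\item For trace $\{Y_j\}$, slot $y$ holds $y$ if $y \in S_j$.
\item Any other relation holds all the tuples within the ranges, in a fixed order.
\end{itemize}
A tuple $(i,b,c,k,y_3,\ldots,y_\rho)$ is a result if and only if its {\em facts} are true, namely $b_i = b$, $c_k = c$, $(b,c) \in S$, and $y_j \in S_j$ for each $j$. The expected number of results is $m^\rho/2^{\rho-1}$.

For $b \in [n]$, the {\em $b$-cube} of $Q$ has coordinate set $[m]$. Its input $Q^z$, for $z \subseteq [m]$, is obtained by resetting $b_i$ to $b$ for all $i \in z$. Given $Q$ and $\omega$, call the \ttt{B}-value $b$ {\em safe} if $\emptyset$ is stable in this cube. Define safe \ttt{C}-values symmetrically.

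A result is {\em counted} if $\omega$ succeeds on $Q$ and the result's \ttt{B}- and \ttt{C}-values are safe. For each fixed $Q$, Lemma~\ref{lmm:stable} shows that a given result is counted with probability at least $1-3\eta \ge 1/2$. Hence
\begin{equation} \label{eqn:counted}
\Ex_{Q,\omega}[\text{number of counted results}] \ge (m/2)^\rho.
\end{equation}
We now fix $\omega$ and a machine $M$, and bound the expected number of counted results that $M$ outputs.

\head{Few Facts.} This step is an encoding argument in the style of \cite{bks17,kbs16}. Say that $M$ {\em asserts} the facts of the tuples it outputs. On the inputs where $\omega$ succeeds, the final view of $M$ takes at most $2^\Lambda$ values for an integer $\Lambda = O(rL\log m)$; here we use $p \le m^\rho$ to encode the senders. Each view determines the asserted facts, and any $\ell$ distinct facts are all true with probability at most $2^{-\ell}$. With $\ell = \Lambda + \lceil\rho\log_2 m\rceil$, a union bound over the views gives
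\begin{equation} \label{eqn:facts}
\Pr[\omega \text{ succeeds and $M$ asserts at least $\ell$ facts}] \le m^{-\rho}.
\end{equation}

\head{Few Collisions.} $M$ has a {\em collision} at the \ttt{B}-value $b$ if it outputs two tuples with this \ttt{B}-value and different \ttt{A}-values. Collisions at \ttt{C}-values are defined in the same way, with \ttt{D} in place of \ttt{A}.

Fix $b$. For $i < i'$, let $\cE_{i,i'}$ be the set of inputs on which $i$ and $i'$ are the two smallest \ttt{A}-values that $M$ outputs together with $b$. These sets are disjoint, and membership in them is determined by the view of $M$. Let $\cG_{i,i'}$ consist of the inputs in $\cE_{i,i'}$ on which $\omega$ succeeds and $b$ is safe.

Every input in $\cG_{i,i'}$ has $b_i = b_{i'} = b$, and $Q^{\{i,i'\}}$ is distributed as $Q$ conditioned on these two equalities. Thus $\Pr[Q^{\{i,i'\}} \in \cG_{i,i'}] = n^2 \Pr[Q \in \cG_{i,i'}]$. Draw $Z \sim \mu_\gamma$ independently of $Q$. Then
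\begin{align*}
\Pr[Q^Z \in \cE_{i,i'}]
&\ge \Pr[i,i' \in Z] \cdot \Pr[Q^{\{i,i'\} \cup Z} \in \cE_{i,i'}] \\
&\ge (\gamma/2)^2 \cdot 0.9 \cdot \Pr[Q^{\{i,i'\}} \in \cG_{i,i'}]
\;\ge\; \frac{(\gamma n)^2}{5} \Pr[Q \in \cG_{i,i'}],
\end{align*}
where the second inequality uses the safety of $b$ on the input $Q^{\{i,i'\}}$. The left-hand sides sum to at most 1, so $\sum_{i<i'} \Pr[Q \in \cG_{i,i'}] \le 5/(\gamma n)^2$. Summing over all \ttt{B}- and \ttt{C}-values,
\begin{equation} \label{eqn:collisions}
\Pr[\omega \text{ succeeds and $M$ has a collision at a safe value}] \le \frac{10}{\gamma^2 n}.
\end{equation}

\head{Putting the Bounds Together.} There are never more than $m^\rho$ results. Suppose that $\omega$ succeeds and $M$ asserts fewer than $\ell$ facts. A result is determined by $i,k,y_3,\ldots,y_\rho$, so $M$ outputs at most $\ell^\rho$ results. If $M$ also has no collision at a safe value, a counted result in its output is determined by $(b,c)$ and $y_3,\ldots,y_\rho$. There are then at most $\ell^{\rho-1}$ of them. Now \eqref{eqn:counted}, \eqref{eqn:facts}, and \eqref{eqn:collisions} yield
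\[
(m/2)^\rho \le p \left(1 + \ell^{\rho-1} + \frac{10\,\ell^\rho}{\gamma^2 n}\right).
\]
If $10\ell \le \gamma^2 n$, this gives $3\ell^{\rho-1} \ge (\lambda/2)^\rho$, and hence $L = \Omega(\lambda^{\rho/(\rho-1)}/(r\log m))$. Otherwise $\sqrt m \le L^{O(r)} \log m$, and hence $r = \Omega(\log m/\log L)$. Theorem~\ref{thm:knot}(b) follows. \qed

\begin{example}
The exponent $\rho/(\rho-1)$ cannot be raised in general. On the 5-path, where $\rho = 3$, run the two-round algorithm of Section~\ref{sec:alg:match} with blocks of one slot for the middle relation and $L$ slots for the others. Each $F_e$ consists of the middle hyperedge and an end hyperedge. The load is therefore $O(L)$, on $O(m\lceil m/L\rceil^2)$ machines. For $m \le p \le m^3$, this is load $O(\lambda^{3/2})$. \qed
\end{example}

\appendix

\section*{Appendix}

We use the following standard facts. Acyclicity is preserved when we delete an attribute, or a hyperedge contained in another, and the primal graph of an acyclic hypergraph is chordal \cite{bfmy83}. Induced subgraphs of chordal graphs are chordal. Every non-empty chordal graph has a vertex whose neighbors form a clique \cite{d61}.

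\section{Proof of Lemma~\ref{lmm:minmax}}

A hyperedge contains at most one attribute of an independent set, so no independent subset of $U$ is larger than $\rho(U)$.

For the converse, we run the procedure that defines canonical edge covers \cite{t22} on the attributes of $U$. Root a hyperedge tree and visit its nodes bottom up. Select a node $f$ if it is the highest node containing some $X \in U$ that no selected node contains, and record one such $X$ as its {\em witness}. The selected nodes cover $U$.

Suppose that the witnesses $X$ of $f$ and $X'$ of $f' \ne f$ lie in a common node. Both $f$ and $f'$ are ancestors of that node, possibly the node itself; say $f$ is the lower one. By connectedness, $X' \in f$. Then $X'$ was already covered when $f'$ was visited, a contradiction. The witnesses thus form an independent set of size at least $\rho(U)$.

\section{Proof of Lemma~\ref{lmm:hub}}

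A hub is, by definition, covered by no proper subset of $F$. Conversely, suppose that some hyperedge $e$ has this property. We will find a hub and a knot. Enlarging $e$ preserves the property, so let $e$ be maximal. Let $G_0$ keep one copy of each maximal hyperedge, and root a hyperedge tree of $G_0$ at $e$. As $\rho \ge 2$, we have $e \notin F$.

For each $f \in F$, choose an attribute $X_f \in e$ that lies in no other member of $F$; then $X_f \in f$. Since $G_0$ is clean, every leaf $f$ has an attribute $Y_f$ that is missing from its parent, and hence from all the other nodes. So every leaf belongs to every edge cover of $G_0$.

If some $f \in F$ were not a leaf, it would have a leaf descendant $f' \in F$. Connectedness would put $X_{f'}$ in $f$, which is impossible. Thus $F$ is the set of leaves, and it is the only optimal edge cover of $G_0$.

Every optimal edge cover of $G$ therefore turns into $F$ when its hyperedges are enlarged to maximal ones. It follows that none has a proper subset covering $e$, so $e$ is a hub. Finally, take distinct $f, f' \in F$. The attributes $Y_f, X_f, X_{f'}, Y_{f'}$ induce a path, and adding $Y_{f''}$ for the other $\rho-2$ members $f''$ of $F$ gives a knot.

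\section{Proof of Lemma~\ref{lmm:product}}

\noindent{\bf Part (i).} Let $H$ be a chordal graph with independence number $\alpha \ge 1$. If $\alpha \ge 2$, assume that $H$ has no knot, defined with $\alpha$ in place of $\rho$. We show by induction that the union of the maximum independent sets of $H$ splits into $\alpha$ non-empty cliques with no edges between them. This is clear for $\alpha = 1$.

For $\alpha \ge 2$, take a vertex $z$ whose neighbors form a clique. Let $H'$ be the graph left after deleting $z$ and its neighbors. Adding $z$ to an independent set of $H'$ keeps it independent, and the deleted vertices form a clique. So $H'$ has independence number $\alpha-1$. It has no knot, because adding $z$ would give a knot of $H$. Let $K_2,\ldots,K_\alpha$ be its cliques, given by induction. All their vertices lie in maximum independent sets of $H$.

Let $K_1$ be the set of deleted vertices that lie in a maximum independent set of $H$; it is a clique containing $z$. Every maximum independent set of $H$ consists of one vertex from each of $K_1, \ldots, K_\alpha$.

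Suppose that $x \in K_1$ is adjacent to a vertex $y$ of, say, $K_2$. Then $x \ne z$. Take a maximum independent set $\{x, y', z_3, \ldots, z_\alpha\}$ with $y' \in K_2$ and $z_i \in K_i$. The vertices $z, x, y, y'$ induce a path, and no $z_i$ is adjacent to any of them. This is a knot, a contradiction. The induction is complete.

Apply the statement to the primal graph, whose independence number is $\rho$ by Lemma~\ref{lmm:minmax}. Each hyperedge meets at most one $K_i$. As the $\rho$ members of $F$ cover all the $\rho$ cliques, each $K_i$ meets exactly one member of $F$ and is contained in it.

\head{Part (ii).} An independent set of size $\rho$ meets every member of $F$. In particular, it contains a non-slack attribute of $f$, so it is not a subset of $U = (V \setminus f) \cup \{X\}$. By Lemma~\ref{lmm:minmax}, $U$ is covered by at most $\rho-1$ maximal hyperedges. Together with $f$ they cover $V$. Hence they number exactly $\rho-1$ and do not include $f$, and adding $f$ gives the required cover.

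\section{Proof of Lemma~\ref{lmm:general}}

We use induction on $|V|$. If $m \le L$, one machine suffices, so let $s = m/L > 1$. Make $G$ clean by semi-joins, which are lookups. If one hyperedge remains, we are done. Otherwise, $\rho \ge 2$.

\head{Attributes to Split On.} We first find an independent set $I$ that meets every hyperedge, as in the theory of strongly perfect graphs \cite{bd84}. Visit a rooted hyperedge tree top down. Whenever a node $e$ contains no attribute chosen so far, choose an attribute of $e$ that is absent from its parent (any attribute, if $e$ is the root). The new attribute occurs only in the subtree of $e$. No earlier choice occurs there, since by connectedness it would lie in $e$. Thus $I$ is independent, and $|I| \le \rho$.

\head{Subproblems.} For $X \in I$, the {\em weight} $d_X(x)$ of a value $x$ is the largest number of tuples with $X$-value $x$ in any one relation. Each weight is at most $m$, and the weights sum to $O(m)$. For every $j \ge 0$ with $2^j \le 2s$, pack the values of $X$ with weight in $[1, 2^jL]$ into $O(s/2^j)$ {\em $j$-groups}, each of total weight $O(2^jL)$. We restrict the relations in two ways.
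\begin{itemize}
\item Choose a $0$-group for every attribute of $I$. This gives $O(s^\rho)$ subproblems of size $O(L)$, each solved on one machine.
\item Choose $j \ge 1$, an attribute $X \in I$, a value $x$ with $2^{j-1}L < d_X(x) \le 2^jL$, and a $j$-group for every other attribute of $I$. All the restricted relations have size $O(2^jL)$. Delete the now constant attribute $X$, and solve the subproblem inductively on $\Theta(2^{j\rho})$ machines. (If $\{X\}$ is a hyperedge, no other hyperedge contains $X$, so its relation contains $x$ and can be dropped.)
\end{itemize}
Every result tuple belongs to a subproblem, as one sees by considering its heaviest value on $I$. The subproblems of the second kind that share $X$ and $x$ use
\[
O\big((s/2^j)^{\rho-1} \cdot 2^{j\rho}\big) = O\big(s^{\rho-1} \cdot d_X(x)/L\big)
\]
machines. Summing over $X$ and $x$ gives $O(s^\rho)$.

\head{Rounds.} Make one copy of the input for each $j$. The copies fit on $O(s\log(2s)) = O(s^\rho)$ machines. On copy $j$, the primitives compute the weights, form and number the $j$-groups, and number the values with weight in $(2^{j-1}L, 2^jL]$. These numbers and their totals tell each tuple which subproblems of level $j$ contain it.

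Each subproblem has $O(L)$ tuples per allocated machine, so $O(s^\rho L) = m^{O(1)}$ records are created in all. Setting up the subproblems thus takes $O(1)$ primitives, or $O(1 + \log m/\log L)$ rounds. The subproblems run in parallel, and the recursion has depth at most $|V|$.

\end{document}
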